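# A STABLE EXPECTATION FOR RANDOM COMPACT SETS AND THEIR BOUNDARIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We define an expected set and an expected boundary for every integrable random nonempty compact subset of $\mathbb R^d$. They return a deterministic set and its boundary unchanged, convex or not. They are Lipschitz functions of the distribution, from a Wasserstein distance based on oriented distance functions to the Hausdorff distance, with a constant independent of $d$. Their empirical versions obey a strong law without any geometric regularity condition. For IID samples with a finite second moment, and a fixed positive smoothing parameter, $\sqrt n$ times the Hausdorff error always converges in distribution. Subsampling then gives confidence regions within $O_p(n^{-1/2})$ of the target, with asymptotic coverage exactly $1-\alpha$ unless the limit of the one-sided error has mass at least $1-\alpha$ at zero. For sets in the unit ball the maximal risk is of order $\min\{1,\sqrt{d/n}\}$, and no expectation that fixes deterministic sets and has a dimension-free Lipschitz constant can be estimated faster. The construction also shows that the nonempty closed bounded subsets of a complete geodesic space form an absolute Lipschitz retract.

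*Key words and phrases.* random compact set, oriented distance function, set expectation, level set, confidence region, minimax rate, Lipschitz retract.

## 1. Introduction

A sample of shapes is often summarized by an average shape. For real numbers, a finite variance is enough to attach a margin of error to an average. We seek an average of non-convex sets for which the same is true.

The selection (Aumann) expectation satisfies a strong law and a central limit theorem under moment conditions alone [AV, Wei]. However, Minkowski averaging turns even a deterministic set into its convex hull. The usual non-convex alternatives are level sets of an averaged function. They include the Vorob'ev expectation [HST], the distance average [BM], and the mean of Stanberry and Jankowski [SJ],

$$
E[\boldsymbol A]=\{x:E[b_{\boldsymbol A}(x)]\le 0\},\qquad E[\partial\boldsymbol A]=\{x:E[b_{\boldsymbol A}(x)]=0\},\tag{1.1}
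$$

where $b_A$ is the oriented distance function (ODF) of $A$. Jankowski and Stanberry [JS] constructed confidence regions for (1.1) and proved consistency under conditions on $E[b_{\boldsymbol A}]$ at level zero. They also showed that consistency can fail for a random set with only two possible values.

Later work gives Hausdorff error estimates for (1.1) [DP] and asymptotically exact confidence regions for level sets [SSS], the latter even without a transversality condition [TRS]. Relaxing the level restores consistency at each fixed distribution [CHT, BJ], and gives rates under growth conditions [CHT, Miy]. These methods cannot give a uniform rate for (1.1), because no estimator of (1.1) is uniformly consistent (Proposition 4.8).

We therefore change the definition. Given constants $\kappa\ge1$ and $0\le\varepsilon\le 1/4$, we construct a *stable expected set* $E_*[\boldsymbol A]$ and a *stable expected boundary* $E_*[\partial\boldsymbol A]$. For integrable random nonempty compact sets they have the following properties.

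1. They reproduce deterministic sets and their boundaries, they commute with similarities, and
$$
\max\big\{\rho(E_*[\boldsymbol A],E_*[\boldsymbol B]),\ \rho(E_*[\partial\boldsymbol A],E_*[\partial\boldsymbol B])\big\}\le 32\kappa\,E\|b_{\boldsymbol A}-b_{\boldsymbol B}\|,\tag{1.2}
$$
where $\rho$ is the Hausdorff distance and $\|\cdot\|$ the supremum norm. For $\varepsilon=0$ they equal (1.1) whenever $\kappa|E[b_{\boldsymbol A}]|$ is at least the distance to $E[\partial\boldsymbol A]$ (Theorem 4.2).
2. The strong law holds for every stationary ergodic sequence. If $\varepsilon>0$, a central limit theorem for the Hausdorff error holds for every IID sequence with a finite second moment, and it yields confidence regions (Corollary 4.4 and Theorem 4.5).
3. For sets in the unit ball and fixed $\kappa$, the maximal risk has order $\min\{1,\sqrt{d/n}\}$. No other estimator improves this order, nor does any other expectation that fixes deterministic sets and satisfies (1.2) (Theorems 4.6 and 4.7).

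To our knowledge, no earlier expectation that fixes all compact sets is known to be Lipschitz in the distribution. Stability has two costs. The stable expected set may contain points that lie in no realization, and the stable expected boundary may be larger than the boundary of that set. Proposition 4.8 shows that the first cost is unavoidable, and that the second is unavoidable if the expected set is to contain the common part of the realizations.

The main step is a Lipschitz substitute for the level sets of an arbitrary continuous function. It uses the classical Pasch–Hausdorff envelope and subtracts a defect, a device found in Lindenstrauss's retraction of $\ell_\infty$ onto $c_0$ [Lin] and in [Ko2]. Lipschitz extension theorems are known for maps with convex values [Lin, PY, Ko1], and for values with a bounded number of points, where the constant grows with that number [Ko2]. Corollary 2.3 removes both restrictions. The use of Wasserstein–Lipschitz barycentres to prove laws of large numbers is familiar from nonpositively curved spaces [Stu].

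Section 2 constructs the stable level sets, and Section 3 derives their limit laws and confidence regions. Section 4 treats random sets, and Section 5 works out examples. All proofs of numbered results are collected in the Appendix.

**1.1. Notation and Assumptions.** The domain $\mathcal D$ is a closed ball, a compact rectangle, or all of $\mathbb R^d$. If $\mathcal D$ is compact, we put $\mathcal C=C(\mathcal D)$. If $\mathcal D=\mathbb R^d$, then $\mathcal C$ consists of the continuous $f$ for which $f(x)-|x|$ is bounded. The closed ball of radius $R$ about the origin is $B_R$.

Let $d_A(x)=\inf_{a\in A}|x-a|$, with $d_\emptyset=\infty$, and let $A^\delta=\{x:d_A(x)\le\delta\}$. Put

$$
e(A,B)=\sup_{x\in A}d_B(x),\qquad \rho(A,B)=\max\{e(A,B),e(B,A)\}.
$$

Thus $A\subset B^\delta$ exactly when $e(A,B)\le\delta$. Bold letters denote random sets, $\Rightarrow$ denotes weak convergence, and $c,C$ are positive universal constants. The number $\kappa\ge1$ is fixed throughout.

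## 2. Stable Level Sets and Consistency

For $f\in\mathcal C$ let $F=\kappa|f|$, and define

$$
\begin{aligned}
h_f(x)&=\min_{z\in\mathcal D}\{2F(z)+|x-z|\},\\
r_f(x)&=\max_{y\in\mathcal D}\{2h_f(y)-2F(y)-\tfrac12|x-y|\}.
\end{aligned}\tag{2.1}
$$

Both extrema are attained. On $\mathbb R^d$ this holds because $F$ tends to infinity and $h_f-F$ is bounded above.

**Definition 2.1.** *The stable zero set and the stable sublevel set of $f$ are*
$$
\Gamma(f)=\{x:h_f(x)\le r_f(x)\},\qquad \Lambda(f)=\{x:f(x)\le0\}\cup\Gamma(f).
$$

On a compact domain, another level $p$ is handled by using $f-p$.

An ordinary sublevel set jumps when a local minimum crosses the level. The envelope $h_f$ can be decreased at unit speed from every point where $h_f<2F$. The threshold $r_f$ is high enough that all remaining points already belong to $\Gamma(f)$, so no new component can appear at a distance.

Call $y$ a *shallow point* of $f$ if $\kappa|f(y)|<d_{\{f=0\}}(y)$. Call $f$ *$\kappa$-sharp* if it has no shallow point.

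**Theorem 2.2.** *Let $f,g\in\mathcal C$.*

1. *The sets $\Gamma(f)$ and $\Lambda(f)$ are nonempty and compact. The set $\Gamma(f)$ contains both $\{f=0\}$ and the boundary of $\Lambda(f)$ relative to $\mathcal D$.*
2. *We have*
$$
\max\{\rho(\Gamma(f),\Gamma(g)),\ \rho(\Lambda(f),\Lambda(g))\}\le16\kappa\|f-g\|.\tag{2.2}
$$
3. *Every $x\in\Gamma(f)$ with $f(x)\ne0$ lies within distance $4\kappa|f(y)|$ of some shallow point $y$. In particular, if $f$ is $\kappa$-sharp, then $\Gamma(f)=\{f=0\}$ and $\Lambda(f)=\{f\le0\}$.*

By (2.2), the single assumption

$$
\text{(A1)}\qquad \|\widehat f_n-f\|\to0\quad\text{almost surely}
$$

makes $\Gamma(\widehat f_n)$ and $\Lambda(\widehat f_n)$ strongly consistent for $\Gamma(f)$ and $\Lambda(f)$. Flat regions and local extrema of $f$ are allowed. The same construction gives a result in metric geometry.

**Corollary 2.3.** *Let $X$ be a complete geodesic metric space, and let $\mathcal H(X)$ be the space of its nonempty closed bounded subsets with the Hausdorff distance. Every $L$-Lipschitz map from a nonempty subset of a metric space $Y$ into $\mathcal H(X)$ has an $8L$-Lipschitz extension to $Y$. That is, $\mathcal H(X)$ is an absolute $8$-Lipschitz retract.*

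## 3. Confidence Regions for Stable Level Sets

In this section $\mathcal D$ is compact. We assume that

$$
\begin{aligned}
&\text{(A2)}\qquad \sqrt n(\widehat f_n-f)\Rightarrow\mathbb Z\ \text{ in }C(\mathcal D),\text{ with }\mathbb Z\text{ centred Gaussian},\\
&\text{(A3)}\qquad f\text{ is real analytic in a neighbourhood of }\mathcal D.
\end{aligned}
$$

Assumption (A3) permits critical points of any order on $\{f=0\}$, and it places no restriction on $\widehat f_n$. It holds, for example, in polynomial regression. In Section 4 it will hold by construction.

**Theorem 3.1.** *Assume (A2) and (A3). Let $\Phi$ be $\Gamma$ or $\Lambda$, and let $\ell$ be $\rho$ or $e$. Then the limit*
$$
\Psi(w)=\lim_{t\downarrow0}t^{-1}\ell(\Phi(f),\Phi(f+tw))
$$
*exists for every $w\in C(\mathcal D)$, and*
$$
\sqrt n\,\ell(\Phi(f),\Phi(\widehat f_n))\Rightarrow\Psi(\mathbb Z).
$$
*The limit is at most $16\kappa\|\mathbb Z\|$ and has no atom in $(0,\infty)$.*

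The proof combines the directional delta method [Sha] with the observation that Lipschitz maps definable in an o-minimal structure have directional derivatives (see [BDL]). In regular cases the limit takes a familiar form (compare [Mol]).

**Remark 3.2.** *Suppose also that $\Sigma=\{f=0\}$ is a nonempty subset of the interior of $\mathcal D$, that $|\nabla f|>1/\kappa$ on $\Sigma$, and that $d_\Sigma<\kappa|f|$ off $\Sigma$. Then, for $\Phi=\Gamma$ and $\ell=\rho$,*
$$
\Psi(\mathbb Z)=\max_{x\in\Sigma}\frac{|\mathbb Z(x)|}{|\nabla f(x)|}.
$$

In general we have no closed formula for $\Psi$, but subsampling [PR] does not require one. Let $\widehat K_n$ be a nonempty compact set computed from $n$ IID observations, and fix $0<\alpha<1$. Choose $m=m_n\to\infty$ with $m/n\to0$. Let $\widehat K^{(j)}$, $j\le\lfloor n/m\rfloor$, be the same statistic computed on disjoint blocks of $m$ observations. Let $\widehat q$ be the empirical $(1-\alpha)$-quantile of the numbers $\sqrt m\,e(\widehat K_n,\widehat K^{(j)})$. For fixed $\eta\ge0$ define

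$$
\widehat R_n(\eta)=\big\{x:d_{\widehat K_n}(x)\le\max(\widehat q,\eta)/\sqrt n\big\}.\tag{3.1}
$$

**Proposition 3.3.** *Let $K$ be nonempty and compact. Suppose that $\rho(K,\widehat K_n)=O_p(n^{-1/2})$ and $\sqrt n\,e(K,\widehat K_n)\Rightarrow L$, where $L$ has no atom in $(0,\infty)$. Then $\rho(K,\widehat R_n(\eta))=O_p(n^{-1/2})$, and the following hold.*

1. *If $\operatorname{pr}(L=0)<1-\alpha$, then $\operatorname{pr}(K\subset\widehat R_n(0))\to1-\alpha$.*
2. *In all cases, $\liminf_n\operatorname{pr}(K\subset\widehat R_n(\eta))\ge1-\alpha$ for every $\eta>0$.*

For IID data, Theorem 3.1 verifies these hypotheses with $K=\Phi(f)$ and $\widehat K_n=\Phi(\widehat f_n)$.

## 4. The Stable Expected Set and Expected Boundary

**4.1. Definition.** From now on $\mathcal D=\mathbb R^d$. Let $\mathcal K$ be the family of nonempty compact sets, and put $\|A\|=\max_{a\in A}|a|$. The ODF $b_A=d_A-d_{A^c}$ is $1$-Lipschitz and satisfies

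$$
\{b_A\le0\}=A,\qquad |b_A|=d_{\partial A},\qquad \big|b_A(x)-|x|\big|\le\|A\|.
$$

We give $\mathcal K$ the metric $\Delta(A,B)=\|b_A-b_B\|$, which is at most $\|A\|+\|B\|$. A random set in $\mathcal K$, or its law, is *integrable* if $E\|\boldsymbol A\|<\infty$. For integrable laws $P$ and $Q$, let $W(P,Q)$ be the infimum of $E\Delta(\boldsymbol A,\boldsymbol B)$ over all couplings. Measurability is dealt with in the Appendix.

Let $\boldsymbol A,\boldsymbol A'$ be independent with an integrable law $P$, let $\xi\sim N(0,I_d/d)$, and fix $0\le\varepsilon\le1/4$. Define

$$
\begin{gathered}
f_P(x)=E[b_{\boldsymbol A}(x)],\qquad \sigma_P=E\Delta(\boldsymbol A,\boldsymbol A'),\\
g_P(x)=E[f_P(x+\varepsilon\sigma_P\xi)]-\varepsilon\sigma_P.
\end{gathered}\tag{4.1}
$$

Thus $g_P$ is the mean ODF, smoothed at a scale proportional to the spread of the random set. The number $\varepsilon$ may be as small as desired and does not depend on the sample size. Since $E|\xi|\le1$,

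$$
f_P-2\varepsilon\sigma_P\le g_P\le f_P.\tag{4.2}
$$

In particular $g_P\in\mathcal C$.

**Definition 4.1.** *For an integrable random set $\boldsymbol A$ with law $P$, put*
$$
E_*[\boldsymbol A]=\Lambda(g_P),\qquad E_*[\partial\boldsymbol A]=\Gamma(g_P).
$$

As in (1.1), the expected boundary is a function of the law of $\boldsymbol A$. We write $T_*(P)$ for either of the two sets.

**Theorem 4.2.** *For integrable laws on $\mathcal K$ the following hold.*

1. *If $\boldsymbol A=A$ almost surely, then $E_*[\boldsymbol A]=A$ and $E_*[\partial\boldsymbol A]=\partial A$.*
2. *Both expectations commute with every similarity of $\mathbb R^d$.*
3. *$\rho(T_*(P),T_*(Q))\le32\kappa\,W(P,Q)$.*
4. *$E[\boldsymbol A]\subset E_*[\boldsymbol A]$. Hence $K\subset\boldsymbol A$ almost surely implies $K\subset E_*[\boldsymbol A]$.*
5. *If $f_P$ is $\kappa$-sharp, then $E_*[\boldsymbol A]$ and $E_*[\partial\boldsymbol A]$ are within Hausdorff distance $32\kappa\varepsilon\sigma_P$ of $E[\boldsymbol A]$ and $E[\partial\boldsymbol A]$, respectively.*

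**Remark 4.3.** *If boundaries are not of interest, one may replace $b_A$ by $d_A$, so that $\Delta$ becomes $\rho$. For the resulting expected set, parts 1–3 of Theorem 4.2 and the results of Sections 4.2 and 4.3 hold with the same proofs. In particular, $(\mathcal K,\rho)$ has a Lipschitz barycentre that commutes with similarities.*

**4.2. Consistency.** Let $P_n$ be the empirical law of $\boldsymbol A_1,\dots,\boldsymbol A_n$. The estimator $T_*(P_n)$ is computed from the sample mean of the ODFs and the average pairwise distance $n^{-2}\sum_{i,j}\Delta(\boldsymbol A_i,\boldsymbol A_j)$.

**Corollary 4.4.** *If $(\boldsymbol A_i)$ is stationary and ergodic with an integrable marginal law $P$, then $\rho(T_*(P_n),T_*(P))\to0$ almost surely.*

**4.3. Confidence Sets.** The next theorem makes no assumption about the geometry of the realizations or of their mean ODF.

**Theorem 4.5.** *Let $0<\varepsilon\le1/4$, and let $\boldsymbol A_1,\boldsymbol A_2,\dots$ be IID in $\mathcal K$ with law $P$ and $E\|\boldsymbol A_1\|^2<\infty$. For $\ell=\rho$ and for $\ell=e$,*
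$$
\sqrt n\,\ell(T_*(P),T_*(P_n))\Rightarrow L_\ell,
$$
*where $L_\ell$ is a positively homogeneous Lipschitz functional of a centred Gaussian field and has no atom in $(0,\infty)$. Consequently, Proposition 3.3 applies with $K=T_*(P)$, $\widehat K_n=T_*(P_n)$ and $L=L_e$.*

The limit can be zero, as it is for a deterministic set. The coverage statements obtained in this way hold at each fixed $P$. For bounded sets there is also a finite-sample statement that is uniform in $P$.

**Theorem 4.6.** *Let $0\le\varepsilon\le1/4$, and let the observations be IID nonempty compact subsets of $B_1$. Then*
$$
E\rho(T_*(P_n),T_*(P))\le C\kappa\min\{1,\sqrt{d/n}\}.
$$
*Moreover, if $\delta=C\kappa\sqrt{(d+\log(1/\alpha))/n}$, then with probability at least $1-\alpha$,*
$$
T_*(P)\subset T_*(P_n)^\delta\subset T_*(P)^{2\delta}.
$$

**4.4. Optimality.** The following lower bound ranges over definitions of the expectation as well as over estimators.

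**Theorem 4.7.** *Let $\mathcal P$ be the class of finitely supported laws on the nonempty finite subsets of $B_1$. Suppose that $T:\mathcal P\to\mathcal K$ and $M\ge1$ satisfy*
$$
\rho(T(P),K)\le M\max_{A\in\operatorname{supp}P}\rho(A,K)\tag{4.3}
$$
*for all $P\in\mathcal P$ and all nonempty finite $K\subset B_1$. Then every estimator $\widehat T_n$ based on $n$ IID observations satisfies*
$$
\sup_{P\in\mathcal P}E\rho(\widehat T_n,T(P))\ge\frac cM\min\{1,\sqrt{d/n}\}.
$$

On finite sets $\Delta=\rho$ and $\partial A=A$. Hence (4.3) holds for every expectation that fixes deterministic sets and is $M$-Lipschitz for $W$. It holds for both choices of $T_*$, with $M=32\kappa$.

Finally, we explain the two costs mentioned in the introduction. Here the empty set is taken to be at infinite distance from every nonempty set.

**Proposition 4.8.** *Let $T$ assign a compact set to each law supported on at most two nonempty compact subsets of $B_1$, and suppose that $T$ fixes deterministic sets.*

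1. *Suppose that, for every compact $K$, $\boldsymbol A\subset K$ almost surely implies $T(P)\subset K$. Then, for every $n$ and every estimator based on $n$ IID observations,*
$$
\sup_P\operatorname{pr}\big(\rho(\widehat T_n,T(P))\ge1/4\big)\ge1/2.
$$
2. *Suppose that, for every compact $K$, $K\subset\boldsymbol A$ almost surely implies $K\subset T(P)$. Then the same bound holds with the topological boundary $\partial T(P)$ in place of $T(P)$.*

The ODF mean $E[\boldsymbol A]$ satisfies both hypotheses, because $A\subset B$ implies $b_A\ge b_B$.

## 5. Further Examples

We take $\varepsilon=0$ in this section.

EXAMPLE 1 (convex realizations). If $\boldsymbol A$ is almost surely convex, then $f_P$ is convex. Suppose that $f_P(x_0)=-a<0$ and that $E[\boldsymbol A]$ lies within distance $R$ of $x_0$. Each ray from $x_0$ contains a zero $z$ of $f_P$, and convexity gives $|f_P(x)|\ge a|x-z|/R$ along that ray. Hence the stable means equal (1.1) when $\kappa\ge R/a$. For a ball with fixed centre and random radius, they are the ball and the sphere of mean radius, for every $\kappa\ge1$.

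EXAMPLE 2 (an interval or its endpoints). As in [JS, Example 7], let $\boldsymbol A=[0,1]$ with probability $p$, and $\boldsymbol A=\{0,1\}$ otherwise. Put $\mu(x)=\min\{x,1-x\}$ and $a=\kappa|1-2p|$. On $[0,1]$ we have $F=a\mu$ and $h_{f_P}=\min\{2a,1\}\mu$. Outside $[0,1]$ we have $F=\kappa|\mu|$ and $h_{f_P}=|\mu|$. Substituting in (2.1) gives

$$
E_*[\partial\boldsymbol A]=
\begin{cases}
[0,1],&a\le1/4,\\
\{x:-\tfrac23(\min\{a,1-a\}-\tfrac14)\le\mu(x)\le\tfrac32-2a\},&1/4\le a\le3/4,\\
\{0,1\},&a\ge3/4.
\end{cases}
$$

At $p=1/2$, both $E[\partial\boldsymbol A]$ and $E_*[\partial\boldsymbol A]$ equal $[0,1]$. The empirical ODF boundary has error $1/2$ whenever the sample proportion $\widehat p_n$ differs from $1/2$. The stable estimator has error zero whenever $|\widehat p_n-1/2|\le1/(8\kappa)$.

EXAMPLE 3 (two discs). As in [JS, Example 10], let $\boldsymbol A$ be one of two disjoint congruent discs, each with probability $1/2$. The ODF mean is empty, and $|f_P|$ is smallest on the segment joining the centres. At a minimizer of $F$ we have $h_{f_P}=2F$, and hence $h_{f_P}\le r_{f_P}$. The stable expected set therefore contains this segment.

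## Appendix

**A.1. Measurability.** Suppose that $A\subset B_1$, $|v|=1$ and $t\ge2$. For $a\in A$ we have $0\le|tv-a|^2-(t-a\cdot v)^2\le1$, so that $0\le|tv-a|-(t-a\cdot v)\le1/(2t-2)\le1/t$. Taking the minimum over $a$ gives

$$
0\le b_A(tv)-t+\max_{a\in A}a\cdot v\le1/t.\tag{A-1}
$$

By (A-1), the Arzelà–Ascoli theorem and scaling, the members of $\mathcal K$ inside a fixed ball form a totally bounded family for $\Delta$. Hence $(\mathcal K,\Delta)$ is separable.

For a random compact set, $d_{\boldsymbol A}(x)$ is measurable. So is $d_{\boldsymbol A^c}(x)$, since it is at least $t$ exactly when $\boldsymbol A$ contains all rational points at distance less than $t$ from $x$. The supremum defining $\Delta$ may be taken over rational points. Therefore $\boldsymbol A$ is a Borel random element of $(\mathcal K,\Delta)$. By Theorem 4.2, $T_*(P_n)$ is a continuous function of the sample.

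**A.2. Proofs.** The first lemma underlies all the stability estimates.

**Lemma A.1.** *Let $f\in\mathcal C$, and let $z$ attain the minimum defining $h_f(x)$. Then $h_f(z)=2F(z)$ and $z\in\Gamma(f)$. Moreover,*
$$
d_{\Gamma(f)}(x)\le2\big(h_f(x)-r_f(x)\big)_+\qquad\text{and}\qquad d_{\Gamma(f)}(x)\le2F(x).\tag{A-2}
$$

*Proof.* We drop the subscript $f$. The function $h$ is $1$-Lipschitz with $0\le h\le2F$, and $r$ is $\frac12$-Lipschitz. Therefore

$$
2F(z)\ge h(z)\ge h(x)-|x-z|=2F(z),
$$

and equality holds throughout. Taking $y=z$ in (2.1) gives $r(z)\ge2h(z)-2F(z)=h(z)$, so $z\in\Gamma(f)$. Since $|x-z|\le h(x)\le2F(x)$, the second inequality in (A-2) follows.

The $1$-Lipschitz function $h$ drops by $|x-z|$ between $x$ and $z$, so it decreases at unit speed along the segment joining them. Hence $u=h-r$ decreases at speed at least $1/2$ along this segment. Suppose that $u(x)>0$. If $|x-z|\le2u(x)$, the point $z$ proves the first inequality. Otherwise the point of the segment at distance $2u(x)$ from $x$ has $u\le0$, and so belongs to $\Gamma(f)$. □

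**Lemma A.2.** *Let $\mathcal D=\mathbb R^d$, $f\in\mathcal C$ and $\sup_x\big|f(x)-|x|\big|\le R$. Then $\Gamma(f)$ and $\Lambda(f)$ lie in $B_{10\kappa R}$, and they are unchanged if the construction is carried out on the domain $B_{22\kappa R}$.*

*Proof.* We have $F(y)\ge\kappa(|y|-R)$ and $h(y)\le2F(0)+|y|\le2\kappa R+|y|$. Every minimizer $z$ in (2.1) satisfies $2F(z)=h(z)$. Hence $(2\kappa-1)|z|\le4\kappa R$, and so $|z|\le4R$. Thus restricting the domain does not change $h$, and $h(x)\ge|x|-4R$.

The same bounds give $2h(y)-2F(y)\le6\kappa R$. Now $x\in\Gamma(f)$ if and only if, for some $y$,

$$
h(x)+\tfrac12|x-y|\le2h(y)-2F(y).\tag{A-3}
$$

Any such pair has $|x|\le10\kappa R$ and $|x-y|\le12\kappa R$, so both points lie in $B_{22\kappa R}$. Finally, $\{f\le0\}\subset B_R$. □

*Proof of Theorem 2.2.* Both sets are closed. They are nonempty by Lemma A.1, and on $\mathbb R^d$ they are bounded by Lemma A.2. The second inequality in (A-2) gives $\{f=0\}\subset\Gamma(f)$. Hence $f<0$ at every point of $\Lambda(f)\setminus\Gamma(f)$, and such a point is interior to $\Lambda(f)$. This proves part 1.

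Put $\delta=\kappa\|f-g\|$. From (2.1),

$$
\|h_f-h_g\|\le2\delta,\qquad\|r_f-r_g\|\le6\delta.
$$

If $x\in\Gamma(g)$, then $h_f(x)-r_f(x)\le8\delta$, and (A-2) gives $d_{\Gamma(f)}(x)\le16\delta$. If $x\in\Lambda(g)$ lies in neither $\Gamma(g)$ nor $\Lambda(f)$, then $g(x)\le0<f(x)$. In that case $F(x)\le\delta$, and (A-2) gives $d_{\Gamma(f)}(x)\le2\delta$. Interchanging $f$ and $g$ proves part 2.

Let $x\in\Gamma(f)$ with $f(x)\ne0$. Then $h_f(x)>0$, because the minimum in (2.1) is attained. Choose $y$ as in (A-3). Then $F(y)<h_f(y)$. Taking $z\in\{f=0\}$ in (2.1) shows that $h_f\le d_{\{f=0\}}$, so $y$ is shallow. Since $h_f\le2F$, inequality (A-3) also gives $|x-y|\le4F(y)$. □

*Proof of Corollary 2.3.* We write $|x-z|$ for distances in both $X$ and $Y$. Let $\Theta:Y_0\to\mathcal H(X)$ be $L$-Lipschitz. Following McShane's extension formula, put

$$
F_y(x)=\inf_{a\in Y_0}\{d_{\Theta(a)}(x)+L|y-a|\},\qquad y\in Y.
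$$

Each $F_y$ is nonnegative and $1$-Lipschitz, and $\|F_y-F_{y'}\|\le L|y-y'|$. Since $\|d_A-d_B\|=\rho(A,B)$, we have $F_a=d_{\Theta(a)}$ for $a\in Y_0$. Define

$$
h_y(x)=\inf_z\{2F_y(z)+|x-z|\},\qquad r_y=\sup_X(2h_y-2F_y),\qquad S_y=\{h_y\le r_y\}.
$$

For $a\in Y_0$ we get $h_a=d_{\Theta(a)}$, $r_a=0$ and $S_a=\Theta(a)$. The estimates in the preceding proof show that every $r_y$ is finite and that

$$
\|(h_y-r_y)-(h_{y'}-r_{y'})\|\le8L|y-y'|.
$$

Fix $x$ and $\eta>0$, and choose $z_0$ with $2F_y(z_0)+|x-z_0|\le h_y(x)+\eta$. Since $X$ is complete, Ekeland's principle [Eke] gives a point $z$ such that

$$
2F_y(z)+|z-z_0|\le2F_y(z_0),\qquad 2F_y(z)\le2F_y(z')+|z-z'|\quad\text{for all }z'.
$$

Thus $h_y(z)=2F_y(z)$, which implies $z\in S_y$. Also $h_y(z)+|x-z|\le h_y(x)+\eta$. On a geodesic from $x$ to $z$, the point at distance $t$ from $x$ therefore has $h_y\le h_y(x)+\eta-t$. Letting $\eta\to0$, we obtain $d_{S_y}\le(h_y-r_y)_+$. Hence $\rho(S_y,S_{y'})\le8L|y-y'|$. In particular, each nonempty closed set $S_y$ is bounded. □

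*Proof of Theorem 3.1.* For $t>0$ let $\Psi_t(w)=t^{-1}\ell(\Phi(f),\Phi(f+tw))$. By (2.2) and the triangle inequality,

$$
\Psi_t(0)=0,\qquad|\Psi_t(w)-\Psi_t(w')|\le16\kappa\|w-w'\|.\tag{A-4}
$$

*Existence of the limit.* We use the following facts about the o-minimal structure $\mathbb R_{\rm an}$ [DM]. Its definable sets include the semialgebraic sets and the graphs of restrictions to a compact cube of functions analytic near that cube. They are closed under products, Boolean operations and projections, and hence under definitions with quantifiers over real variables. A definable function on $(0,1)$ is monotone on some interval $(0,t_0)$.

By (A3), finitely many such cubes cover $\mathcal D$, so $f|_{\mathcal D}$ is definable. Let $w$ be a polynomial. Then $h_{f+tw}(x)$ and $r_{f+tw}(x)$ are definable functions of $(t,x)$, being minima and maxima over $\mathcal D$ of definable functions. It follows that the set $\{(t,x):x\in\Phi(f+tw)\}$ is definable, and so is the function $t\mapsto\Psi_t(w)$. This function is bounded by (A-4) and monotone near zero, so it has a limit as $t\downarrow0$.

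Polynomials are dense in $C(\mathcal D)$. By (A-4), the limit $\Psi(w)$ therefore exists for every $w$, and $\Psi_{t_n}(w_n)\to\Psi(w)$ whenever $t_n\downarrow0$ and $w_n\to w$. The functional $\Psi$ is positively homogeneous and $16\kappa$-Lipschitz. Since

$$
\sqrt n\,\ell(\Phi(f),\Phi(\widehat f_n))=\Psi_{1/\sqrt n}\big(\sqrt n(\widehat f_n-f)\big),
$$

the extended continuous mapping theorem [vdV, Theorem 18.11] gives the stated convergence.

*Absence of atoms.* Let $H$ be the Cameron–Martin space of $\mathbb Z$. We use two standard facts [Bog]. First, $\mathbb Z$ lies almost surely in the closure of $H$ in $C(\mathcal D)$. Second, for each nonzero $v\in H$ we can write $\mathbb Z=\zeta v+\mathbb Z'$, where $\zeta$ is a nondegenerate normal variable independent of $\mathbb Z'$.

Fix $q>0$. For $v\in H$ put

$$
U_v=\{w:\Psi(w)=q,\ \|w-v\|<q/(16\kappa)\}.
$$

The set $U_0$ is empty. If $w\in U_v$ and $t>0$, then

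$$
\Psi(w+tv)\ge\Psi((1+t)w)-16\kappa t\|w-v\|>(1+t)q-tq=q.
$$

So every line parallel to $v$ meets $U_v$ at most once. Conditioning on $\mathbb Z'$ gives $\operatorname{pr}(\mathbb Z\in U_v)=0$. As $v$ runs through a countable subset of $H$ that is dense for the supremum norm, the sets $U_v$ cover $\{\Psi=q\}\cap\overline H$. Hence $\operatorname{pr}(\Psi(\mathbb Z)=q)=0$. □

*Proof of Remark 3.2.* The set $\Sigma$ is a compact smooth hypersurface with unit normal $\nu=\nabla f/|\nabla f|$. Choose a tubular neighbourhood $U=\{z+\tau\nu(z):z\in\Sigma,\ |\tau|<\tau_0\}$ in $\mathcal D$ such that $\partial_\tau f>1/\kappa$ on $\overline U$.

Let $w$ be a polynomial and $t$ small. Then $f_t=f+tw$ satisfies the same derivative bound, has no zero outside $U$, and has exactly one zero on each normal segment. This zero is at

$$
\tau_t(z)=-tw(z)/|\nabla f(z)|+O(t^2),
$$

uniformly in $z$. The derivative bound gives $d_{\{f_t=0\}}\le\kappa|f_t|$ on $U$. On the compact set $\mathcal D\setminus U$, the same inequality follows for small $t$ from the strict inequality for $f$. So $f$ and $f_t$ are $\kappa$-sharp, and $\rho(\Gamma(f),\Gamma(f_t))=\max_\Sigma|\tau_t|$. This proves the formula for polynomials, and continuity extends it to all $w$. □

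*Proof of Proposition 3.3.* Let $G$ be the distribution function of $L$. Its restriction to $[0,\infty)$ is continuous. The variables $\sqrt m\,e(K,\widehat K^{(j)})$ are IID, their number tends to infinity, and their common law tends to that of $L$. Replacing $K$ by $\widehat K_n$ changes each of them by at most $\sqrt m\,\rho(K,\widehat K_n)=o_p(1)$. By Chebyshev's inequality, the empirical distribution function defining $\widehat q$ therefore converges in probability to $G(t)$ at each $t>0$. In particular $\widehat q=O_p(1)$, which gives the bound on $\rho(K,\widehat R_n(\eta))$.

The region covers $K$ exactly when $\sqrt n\,e(K,\widehat K_n)\le\max(\widehat q,\eta)$. Suppose that $G(0)<1-\alpha$. Choose $0<a<b$ with $G(a)<1-\alpha<G(b)$. Then $\operatorname{pr}(a<\widehat q\le b)\to1$, so all limit points of the coverage of $\widehat R_n(0)$ lie in $[G(a),G(b)]$. This interval can be made arbitrarily short, which proves both claims in this case. If $G(0)\ge1-\alpha$ and $\eta>0$, the lower limit of the coverage is at least $G(\eta)\ge1-\alpha$. □

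*Proof of Theorem 4.2.* For a deterministic set, $\sigma_P=0$ and $g_P=b_A$. This function is $\kappa$-sharp because $|b_A|=d_{\partial A}$. Part 1 follows from Theorem 2.2.

If $\phi$ is a similarity of ratio $\lambda$, then $b_{\phi A}\circ\phi=\lambda b_A$, and $\sigma_P$ is multiplied by $\lambda$. Since the law of $\xi$ is orthogonally invariant, $g_P$ transforms in the same way as $b_A$. So do both functions in (2.1). This proves part 2.

For part 3, any coupling gives $\|f_P-f_Q\|\le E\Delta(\boldsymbol A,\boldsymbol B)$, and two independent copies of it give $|\sigma_P-\sigma_Q|\le2E\Delta(\boldsymbol A,\boldsymbol B)$. Since $f_P$ is $1$-Lipschitz and $E|\xi|\le1$,

$$
\|g_P-g_Q\|\le\|f_P-f_Q\|+2\varepsilon|\sigma_P-\sigma_Q|\le(1+4\varepsilon)W(P,Q).\tag{A-5}
$$

Now apply (2.2). Parts 4 and 5 follow from (4.2) and Theorem 2.2. □

*Proof of Corollary 4.4.* Work in the completion of $(\mathcal K,\Delta)$, which is a Polish space. Apply the ergodic theorem to a countable convergence-determining family of bounded continuous functions, and to $\Delta(A,\{0\})\le\|A\|$. Almost surely, $P_n\Rightarrow P$ and the first moments converge. These two properties are equivalent to $W(P_n,P)\to0$ [Vil, Theorem 6.9]. The claim follows from Theorem 4.2. □

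*Proof of Theorem 4.5.* If $\sigma_P=0$, then $\boldsymbol A_1$ is deterministic and the error is zero. Assume that $s=\varepsilon\sigma_P>0$.

By (4.2), any integrable law $Q$ satisfies $\sup_x\big|g_Q(x)-|x|\big|\le2\int\|A\|\,dQ$. Choose $R>2E\|\boldsymbol A_1\|$ and put $\mathcal D_0=B_{22\kappa R}$. By Lemma A.2 and the law of large numbers, with probability tending to one both $T_*(P)$ and $T_*(P_n)$ can be computed on the domain $\mathcal D_0$. It is therefore enough to verify (A2) and (A3) on $\mathcal D_0$ for $g_{P_n}$ and $g_P$.

Up to an additive constant, $g_P$ is the convolution of a function of linear growth with a nondegenerate Gaussian density. It extends to an entire function, so (A3) holds.

For (A2), define

$$
\beta_{x,t}(A)=E[b_A(x+t\xi)]-t,\qquad\gamma(x,t)=\int\beta_{x,t}\,dP,\qquad\psi(A)=\int\Delta(A,B)\,dP(B),
$$

and let $\mathbb G_n=\sqrt n(P_n-P)$. The function $\gamma$ is smooth for $t>0$. The functions $\beta_{x,t}$, indexed by $\mathcal D_0\times[0,2s]$, are square integrable and satisfy

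$$
|\beta_{x,t}-\beta_{x',t'}|\le|x-x'|+2|t-t'|.
$$

A square-integrable class that is Lipschitz in a bounded Euclidean parameter is Donsker [vdV, Example 19.7]. It remains Donsker when the square-integrable function $\psi$ is added.

The statistic $\sigma_{P_n}$ is $(1-1/n)$ times a U-statistic with the square-integrable kernel $\Delta$. Hoeffding's projection theorem [vdV, Theorem 12.3] gives

$$
\sqrt n(\sigma_{P_n}-\sigma_P)=2\mathbb G_n\psi+o_p(1).
$$

Put $s_n=\varepsilon\sigma_{P_n}$. By asymptotic equicontinuity and Taylor's formula, uniformly in $x\in\mathcal D_0$,

$$
\begin{aligned}
\sqrt n\{g_{P_n}(x)-g_P(x)\}&=\mathbb G_n\beta_{x,s_n}+\sqrt n\{\gamma(x,s_n)-\gamma(x,s)\}\\
&=\mathbb G_n\beta_{x,s}+2\varepsilon\,\partial_t\gamma(x,s)\,\mathbb G_n\psi+o_p(1).
\end{aligned}
$$

Hence (A2) holds. The field $\mathbb Z$ has the covariance of the random function $x\mapsto\beta_{x,s}(\boldsymbol A_1)+2\varepsilon\,\partial_t\gamma(x,s)\psi(\boldsymbol A_1)$. Theorem 3.1 completes the proof. □

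*Proof of Theorem 4.6.* Put $V_n=\|f_{P_n}-f_P\|+|\sigma_{P_n}-\sigma_P|$. By (2.2) and (A-5), the Hausdorff error is at most $16\kappa V_n$. Since $\Delta\le2$, we have $V_n\le4$.

The functions $\varphi_x(A)=b_A(x)-|x|$ are bounded by one and are $2$-Lipschitz in $x$. Let $0<\eta\le1/2$. By (A-1), each $\varphi_x$ is uniformly within $\eta$ of some $\varphi_{x'}$ with $|x'|\le1/\eta$. The class $\{\varphi_x:x\in\mathbb R^d\}$ is therefore covered by at most $(3/\eta^2)^d$ uniform balls of radius $3\eta$. Its bracketing entropy integral is at most $C\sqrt d$. The bracketing maximal inequality [vdV, Corollary 19.35] gives

$$
E\|f_{P_n}-f_P\|\le C\sqrt{d/n}.
$$

The bias of $\sigma_{P_n}$ is at most $2/n$, and changing one observation changes $\sigma_{P_n}$ by at most $4/n$. The bounded differences inequality [McD] gives $E|\sigma_{P_n}-\sigma_P|\le C/\sqrt n$. This proves the risk bound. Changing one observation changes $V_n$ by at most $6/n$, so the same inequality gives

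$$
\operatorname{pr}(V_n>EV_n+t)\le\exp(-nt^2/18).
$$

Hence the Hausdorff error is at most $\delta$ with probability at least $1-\alpha$, and both inclusions follow. □

*Proof of Theorem 4.7.* We construct a grid of distributions along which $T$ must move. We then show that an accurate estimator would force it to move too slowly.

*Step 1: the distributions.* Let $N=2^d$. By comparing volumes, $B_{1/2}$ contains points $x_1,\dots,x_N$ at mutual distances at least $1/4$. Fix a unit vector $v$. For $y\in[0,1]^N$ and $K\in\mathcal K$, put

$$
A(y)=\{x_i+y_iv/8:1\le i\le N\},\qquad\pi_i(K)=8d_K(x_i).
$$

Then $\pi(A(y))=y$, and

$$
\rho(A(y),A(y'))\le|y-y'|_\infty/8,\qquad|\pi(K)-\pi(K')|_\infty\le8\rho(K,K').
$$

Let $J=\lceil4M\rceil$. For an integer $0\le j<J$ and $0\le u\le1$, let $\mu_{j+u}$ give mass $\cos^2(\pi u/2)$ to $j/J$ and mass $\sin^2(\pi u/2)$ to $(j+1)/J$. For $w\in[0,J]^N$, let $P_w$ be the law of $A(Y)$, where the $Y_i\sim\mu_{w_i}$ are independent. Put $t(w)=\pi(T(P_w))$.

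Since $|Y-w/J|_\infty\le1/J$, condition (4.3) with $K=A(w/J)$ gives $|t(w)-w/J|_\infty\le M/J\le1/4$. Consequently,

$$
t_i\text{ increases by at least }1/2\text{ when }w_i\text{ goes from }0\text{ to }J.\tag{A-6}
$$

We may assume that the maximal risk is finite. Let $\delta$ be any number larger than eight times this risk. By Markov's inequality, the event $G_w=\{|\pi(\widehat T_n)-t(w)|_\infty\le4\delta\}$ satisfies $P_w^n(G_w)\ge3/4$.

*Step 2: few steps are long.* For an integer $m\ge2$, consider the grid $\mathcal V_m=\{0,1/m,\dots,J\}^N$. A *step* from $w\in\mathcal V_m$ changes one non-integer coordinate by $\pm1/m$. Every edge of the grid is a step from at least one of its endpoints. Call a step from $w$ to $w'$ *long* if $|t(w)-t(w')|_\infty>8\delta$.

A step changes a two-point law with one mass $\sin^2\theta$ into a law on the same two points with corresponding mass $\sin^2(\theta\pm\tau)$. Here $\tau=\pi/(2m)$ and $\tau\le\theta\le\pi/2-\tau$. Since $|\sin(2\theta\pm\tau)|\le\sin2\theta+\sin\tau\le2\sin2\theta$, the likelihood ratio for one observation has variance

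$$
\frac{\{\sin^2(\theta\pm\tau)-\sin^2\theta\}^2}{\sin^2\theta\cos^2\theta}=\frac{4\sin^2(2\theta\pm\tau)\sin^2\tau}{\sin^22\theta}\le16\tau^2\le\frac{40}{m^2}.
$$

Fix $w$ and a sign, and let $w^i$ be the result of the step in coordinate $i$, when this step exists. Under $P_w^n$, the likelihood ratios $dP_{w^i}^n/dP_w^n$ depend on different coordinates of the observations. They are therefore independent, with mean one and variance at most

$$
\chi_m=\exp(40n/m^2)-1.
$$

Bessel's inequality, applied to the centred indicator of $G_w$, gives

$$
\sum_i\{P_{w^i}^n(G_w)-P_w^n(G_w)\}^2\le\chi_m/4.
$$

For a long step, $G_w$ and $G_{w^i}$ are disjoint. Then $P_{w^i}^n(G_w)\le1/4$, and the corresponding summand is at least $1/4$. Thus at most $\chi_m$ steps of each sign from $w$ are long.

*Step 3: counting.* Take

$$
m=\max\big\{2,\lceil\sqrt{80n/\log N}\rceil\big\},\qquad k=\lceil\sqrt{\log N}\rceil\le2\sqrt N.
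$$

Then $\chi_m\le\sqrt N$ and $\chi_{mk}\le\exp(1/2)-1<1$. The finer grid $\mathcal V_{mk}$ has no long step, so $t$ changes by at most $8k\delta$ along any edge of $\mathcal V_m$. The grid $\mathcal V_m$ has at most $N|\mathcal V_m|$ edges, of which at most $2\sqrt N|\mathcal V_m|$ are long. Therefore

$$
\sum_{\text{edges }\{w,w'\}}|t(w)-t(w')|_\infty\le|\mathcal V_m|\big(8N\delta+16\sqrt N\,k\delta\big)\le40N\delta|\mathcal V_m|.
$$

The edges are partitioned into $N|\mathcal V_m|/(Jm+1)$ coordinate lines. By (A-6), each line contributes at least $1/2$ to the sum. Hence $\delta\ge1/\{80(Jm+1)\}$. Since $J\le5M$ and $m\le C\max\{1,\sqrt{n/d}\}$, the theorem follows. □

*Proof of Proposition 4.8.* In each part we choose sets $A_0,A_1$, and let $P_p$ give them masses $1-p$ and $p$.

For part 1, let $A_0,A_1\subset B_1$ be two balls separated by a gap of $1/2$, and put $S_p=T(P_p)$. Then $S_p\subset A_0\cup A_1$. Let $I$ be the set of $p$ for which $S_p$ meets $A_1$.

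For part 2, let $A_0=B_1$ and $A_1=\{1/2\le|x|\le1\}$, as in [JS, Example 8], and put $S_p=\partial T(P_p)$. Since $T(P_p)\supset A_1$, the set $S_p$ avoids $\{1/2<|x|<1\}$. Let $I$ be the set of $p$ for which $S_p$ meets $B_{1/2}$.

In both cases $1\in I$ and $0\notin I$, and $\rho(S_p,S_{p'})\ge1/2$ whenever $p\in I$ and $p'\notin I$. Since $[0,1]$ is connected, such $p$ and $p'$ can be chosen arbitrarily close. The events $\{\rho(\widehat T_n,S_p)<1/4\}$ and $\{\rho(\widehat T_n,S_{p'})<1/4\}$ are disjoint, and the total variation distance between $P_p^n$ and $P_{p'}^n$ is at most $n|p-p'|$. The two error probabilities therefore sum to at least $1-n|p-p'|$. Letting $|p-p'|\to0$ proves the claim. □
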